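# A Chosen-Graph Approach to Polynomial-Time Learning of Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs without edges, a graph convolutional network (GCN) is a multi-layer perceptron (MLP), and deep MLPs are cryptographically hard to learn even with queries. We show that edges remove this hardness. Every ReLU GCN with finite-precision weights can be learned from queries and unlabeled examples, under any distribution of graphs, in time polynomial in its width, depth and bit length. No general position assumption is needed. The learner returns a GCN of the same depth and at most three times the width. For binary classification, class labels suffice as answers, given one example of each class with a margin. The problem is hard again if query graphs have maximum degree one, or if one feature is fixed to the constant 1. The proof combines a simulation of weighted circuits by unweighted graphs with an adaptive linearization of the upper layers.

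## 1 Introduction

Graph neural networks (GNNs) apply one set of weights to graphs of every size and shape. A basic example is the GCN of Kipf & Welling (2017), whose layers alternate a normalized neighborhood sum with a linear map and a ReLU.

Much is known about how many examples such networks need. Garg et al. (2020) and Liao et al. (2021) bound the generalization gap by weight norms and the maximum node degree, and Ju et al. (2023) replace the degree by a spectral norm. These results do not say how to find a good network. Algorithms with guarantees, such as that of Zhang et al. (2020), treat one hidden layer under distributional assumptions.

There is an apparent reason for this. Liao et al. (2021) view an MLP as a GCN on single-node graphs, so that GCNs form a strictly larger class, and their bound charges a factor for the edges. Deep MLPs can compute pseudorandom functions, so even a learner that chooses its inputs cannot learn them (Valiant, 1984; Chen et al., 2022). However, passing from the MLP to the GCN adds no weights. It only adds inputs on which the same weights can be tested. We therefore ask: *do edges make a deep ReLU network easier to learn?*

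They do, in the worst case and at every depth. We give a deterministic polynomial-time algorithm that queries an unknown GCN on simple undirected graphs, sees only the mean readout, and learns the network under an arbitrary distribution. The distribution may consist of single-node graphs. Thus every deep MLP can be learned by someone who is allowed to run its weights as a GCN.

We also identify two things the learner cannot do without. One is nodes with more than one neighbor. The other is control over the scale of the features. Liao et al. (2021) account for biases by appending a constant feature. The data may carry such a feature, but if the queries must carry it too, learning is hard on graphs of any degree.

The proof has two main ideas. First, the leading edge of a signal spreading through a GCN performs a directed computation, whose coefficients can be programmed through node degrees. This lets the learner add hidden representations that it cannot see. Second, such additions can lock the ReLUs in the upper layers. Locking them after every query makes all answers consistent with a network that has one hidden layer, however degenerate the weights are.

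Section 2 fixes the model. Section 3 states the results and compares them with earlier work, and Section 4 discusses limitations. Complete proofs are in the appendix.

## 2 Background

### 2.1 Analysis Setup

An example is a triple $(A,X,y)$ consisting of the adjacency matrix of a simple graph on $n$ nodes, features $X\in\mathbb R^{n\times h_0}$, and one of $K$ labels. We write $|\cdot|_p$ for vector norms, $\|\cdot\|_2$ for the spectral norm, and $\sigma$ for the entrywise ReLU. We assume the following.

- **A1.** Examples are i.i.d. from an arbitrary distribution $\mathcal D$. Rows of $X$ have Euclidean norm at most $B\ge1$ and can be read to any precision.
- **A2.** The target $f_w$ is a GCN with $l\ge2$ layers. Its input, hidden and output dimensions are at most $h$.
- **A3.** Its weights are integers of absolute value at most $2^b$, where $b\ge1$.
- **A4.** The learner knows $l,h,b,B$. A *query* is a simple graph with rational features and an integer $p$. The answer is the output of $f_w$ to within $2^{-p}$. Its cost is the size of the query plus $p$.

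Running times count bit operations. We put $\Lambda=(h2^b)^l$.

### 2.2 Graph Convolutional Networks

Let $D_v$ be one plus the degree of node $v$, and let $\tilde L=D^{-1/2}(I+A)D^{-1/2}$, so that $\|\tilde L\|_2\le1$. We use the model of Liao et al. (2021, Eq. 1):
$$H_0=X,\qquad H_k=\sigma(\tilde LH_{k-1}W_k)\quad(1\le k<l),\qquad f_w(X,A)=\tfrac1n\mathbf 1_nH_{l-1}W_l. \tag{1}$$
Write $\phi_k(x)=\sigma(xW_k)$.

The output is positively homogeneous in $X$ and in each $W_k$. Hence A3 covers fixed-point weights, and every query can be rescaled to have features of norm at most $B$.

### 2.3 Background of Query Learning

We use two classical facts.

**Occam's razor** (Blumer et al., 1987). Attach a fixed bad event to each member of a finite class $\mathcal F$. With probability at least $1-\delta$ over $m$ i.i.d. examples, every one of these events that contains no example has probability at most $(\log|\mathcal F|+\log(1/\delta))/m$.

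**Pseudorandom functions** (Goldreich et al., 1986; Håstad et al., 1999). If one-way functions exist, there is a polynomial-time computable keyed family $F_\kappa:\{0,1\}^\nu\to\{0,1\}$ with the following property. For a random key, no probabilistic polynomial-time oracle algorithm distinguishes $F_\kappa$ from a uniformly random function with non-negligible advantage.

## 3 Learning Guarantees

We state the results here with the ideas behind them, and prove them in the appendix.

### 3.1 Learning GCNs from Queries

A *circuit* has gates arranged in levels. A gate on level 0 holds a vector in $\mathbb Q^{h_0}$. A gate $g$ on level $k\ge1$ has the value
$$x_g=\phi_k\Big(\sum_{g'}\lambda_{gg'}x_{g'}\Big),\qquad \lambda_{gg'}\in\mathbb Q_{\ge0},$$
where $g'$ ranges over level $k-1$. A *$k$-state* is a nonnegative rational combination of gate values on level $k$. The learner knows the circuit describing a state, but generally not the vector itself. The *size* of a state is the bit length of its description.

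**Lemma 3.1 (Circuit Simulation).** *Given an $(l-1)$-state $y$, the learner can compute $yW_l$ exactly, in time polynomial in $h,l,b$ and the size of $y$.*

Two queries isolate the contribution of a single node to the mean readout. Degree normalization supplies coefficients that are unit fractions, and the Chinese remainder theorem turns polynomially many of these into exponentially precise coefficients.

Next consider one output coordinate of $y\mapsto\phi_{l-1}(\cdots\phi_{k+1}(y))W_l$. To *freeze* a ReLU is to replace it by the identity or by zero. A *$k$-tail* $\Phi$ is this network with some of its ReLUs frozen. A *completion* of $\Phi$ freezes all the remaining ones, in any way. It is a linear map $y\mapsto y\cdot t$, where $t$ is an integer vector with $|t|_1\le\Lambda$.

Define $\Phi_y$ by evaluating $\Phi$ at $y$ and freezing every unfrozen ReLU whose input is nonzero, according to the sign of that input. A tail is *listed* if it is given by a list of operations $\Phi\mapsto\Phi\circ\phi_k$ and $\Phi\mapsto\Phi_y$, with each $y$ a state, applied to a coordinate of $y\mapsto yW_l$.

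**Lemma 3.2 (Freezing).**

*(a) Every completion of $\Phi_y$ is a completion of $\Phi$ and takes the value $\Phi(y)$ at $y$.*

*(b) A listed tail can be evaluated exactly at a state $u$, in time polynomial in $h,l,b$ and the total size of $u$ and the states in the list.*

Now form the disjoint union of the sample graphs, and add $h_0$ isolated nodes whose features are the standard basis vectors. Let $N$ be the total number of nodes. Round the entries of $\tilde L$ and $X$ to the nearest multiples of $2^{-\beta}$, for a precision $\beta$ chosen later, to obtain $\bar L$ and $\bar X$. Put
$$\bar H_0=\bar X,\qquad \bar H_k=\sigma(\bar L\bar H_{k-1}W_k).$$
The rows of these matrices are the gate values of a circuit of polynomial size.

A *$k$-probe* is a listed $k$-tail together with a known vector $a\in\mathbb Q^N$, its *profile*, such that $\bar H_kt=a$ for every completion $t$.

**Lemma 3.3 (Descent).** *Given a $k$-probe with profile $a$, where $k\ge1$, the learner can construct in polynomial time $(k-1)$-probes with profiles $u_0,u_1^\pm,\dots,u_J^\pm$, where $J\le h$, and signs $s_j$, such that*
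$$a=\bar Lu_0+\sum_{j=1}^Js_j\,\sigma(\bar Lv_j),\qquad v_j=s_j(u_j^+-u_j^-). \tag{2}$$
*The $v_j$ are pairwise nonparallel multiples of columns of $\bar H_{k-1}W_k$. They satisfy $v_j\cdot z_0<0$ for a vector $z_0$ that does not depend on the probe. Each new list extends the old one by operations whose total size is at most a fixed polynomial in $N,h,l,b,\beta,\log B$.*

The idea is to run a learner for one hidden layer and to freeze the tail at each state about which it asks. Equation (2) is itself a graph convolution layer, so repeating the lemma builds a GCN from the top down.

**Theorem 3.4 (GCN Learning).** *Under A1–A4, a deterministic algorithm takes $m$ unlabeled graphs and $\eta\in(0,1]$ and returns an $l$-layer GCN $f_{\hat w}$ of width at most $3h$. Its running time is polynomial in $h,l,b,\log(B/\eta)$ and the total number of nodes in the sample. On every sample graph, $|f_{\hat w}-f_w|_\infty\le\eta$. With probability at least $1-\delta$,*
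$$\mathbb P_{\mathcal D}\big(|f_{\hat w}-f_w|_\infty>\eta\big)\le\varepsilon_m=\mathcal O\!\left(\frac{lh^2\log(B\Lambda/\eta)+\log(1/\delta)}{m}\right).$$

The proof has three steps: 1) apply Lemma 3.3 at each level and keep at most $h$ probes that span the others; 2) choose them so that the resulting weights are bounded independently of the sample; 3) round the weights and apply Occam's razor.

Let $L_{\mathcal D,\gamma}(f)=\mathbb P(f[y]\le\gamma+\max_{j\ne y}f[j])$ be the margin loss. Taking $\eta=\min(1,\gamma/2)$ gives
$$L_{\mathcal D,0}(f_{\hat w})\le L_{\mathcal D,\gamma}(f_w)+\varepsilon_m. \tag{3}$$

**Corollary 3.5 (Labels Only).** *Let $K=2$, and suppose that a query returns only a class with the largest output. Suppose also that the learner has two graphs with rational features on which $f_w[1]-f_w[2]$ is at least $\gamma$ and at most $-\gamma$, respectively. Then it can achieve (3), in time that is also polynomial in the sizes of these two graphs.*

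### 3.2 Hardness under Restricted Queries

**Theorem 3.6 (Restricted Queries).** *Assume that one-way functions exist. Impose either one of the following restrictions:*

1. *query graphs have maximum degree at most one;*
2. *the last feature of every node of a query graph equals 1.*

*Then no randomized polynomial-time learner can output, for every target and with probability at least $9/10$, a GCN $\hat f$ with $\mathbb P_{\mathcal D}(|\hat f-f_w|_\infty>1)\le1/10$. This holds when $\mathcal D$ is uniform on single-node graphs with features in $\{0,1\}^\nu\times\{1\}$.*

The target computes a pseudorandom function, and a penalty switches off its output when different inputs are mixed. Theorem 3.4 learns this same target. An unrestricted learner can make the mixed signal exponentially weaker than an unmixed one, and the penalty shrinks with it.

### 3.3 Comparison with Other Results

| Work | Networks | Weights | Inputs | With queries |
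|---|---|---|---|---|
| Chen et al. (2021) | MLP, one hidden layer | worst case | Gaussian | polynomial |
| Daniely & Granot (2023) | MLP, up to two hidden layers | general position, further conditions for two | all | polynomial |
| Chen et al. (2022) | MLP, constant depth | worst case | Gaussian | cryptographically hard |
| Theorem 3.4 | GCN, any depth | worst case, $b$ bits | any distribution | polynomial |

#### 3.3.1 Comparison with Existing GNN Extraction Results

DeFazio & Ramesh (2019), Wu et al. (2022) and Podhajski et al. (2025) copy GNNs by training surrogate models, and evaluate them empirically. The closest work is that of Li et al. (2026), who give a cryptanalytic attack on message-passing ReLU networks using class labels and two-node queries. Their goal, recovering the parameters, differs from ours. For the model (1), Theorem 3.6 shows that two-node queries cannot give a guarantee for all weights. We know of no earlier worst-case polynomial-time guarantee for deep ReLU GCNs.

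#### 3.3.2 Connections with Existing Results for MLPs

Locating a neuron through a jump in the gradient is standard (Milli et al., 2019; Carlini et al., 2020; Canales-Martínez et al., 2024). Our one-layer routine, Lemma A.1, is a finite-sample variant of the orthant-restricted algorithm of Daniely & Granot (2023). Our contribution is the reduction of arbitrary depth to that routine. The cited attacks on deep MLPs work upward from the input, whereas ours works downward from the readout.

Several other ideas are borrowed. Adding to hidden representations resembles value injection for circuits (Angluin et al., 2009), although here the injection must itself be built from ordinary inputs. Repeated freezing is the lexicographic differentiation of Nesterov (2005). Keeping a basis of tests follows the learning of multiplicity automata (Beimel et al., 2000), and our basis is a barycentric spanner (Awerbuch & Kleinberg, 2008). The MLP case of Theorem 3.6 is essentially known, and its penalty term follows Daniely & Vardi (2021).

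## 4 Discussion

Edges increase the generalization bound of Liao et al. (2021), but for a learner with queries they turn an intractable problem into a tractable one. In particular, a GCN of the form (1) cannot conceal a pseudorandom function from users who may submit arbitrary graphs.

The result concerns computational complexity, and we report no experiments. The polynomial is large. Queries need high precision and nodes of polynomially large degree. The algorithm reproduces the function on the data distribution and need not recover the original weights.

Three questions remain open. (1) On data of bounded degree, do query graphs of bounded degree suffice? (2) Can the bit-length assumption be replaced by a bound on spectral norms? (3) What can be learned when answers have inverse-polynomial noise?

## A Appendix

Two bounds can be computed from the description of a state $y$ of size $S$. First, the product $Q\le2^S$ of all denominators in the description makes $Qy$ an integer vector. Second, $|y|_\infty$ and, on the top level, $|yW_l|_\infty$ are at most $2^{\mathcal O(S)}\Lambda$. To see this, note that $|xW_k|_\infty\le h2^b|x|_\infty$, and that the sum over paths of the products of coefficients is at most $\prod_\lambda(1+\lambda)$.

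### A.1 Graph Results

**Proof of Lemma 3.1.** By linearity, assume that $y$ is the value of the only gate on level $l-1$.

**Reading one node.** Consider a graph $G$ with node layers $\mathcal V_0,\dots,\mathcal V_{l-1}=\{r\}$ and edges only between consecutive layers. Extra leaves may be attached to any of these nodes. Features vanish outside $\mathcal V_0$.

By (1), $H_k[v,:]=0$ whenever $v$ is at distance more than $k$ from $\mathcal V_0$. So at step $k$, a node $v\in\mathcal V_k$ receives nonzero contributions only from $\mathcal V_{k-1}$. Put $y_v=\sqrt{D_v}\,H_k[v,:]$. Homogeneity gives
$$y_v=\phi_k\Big(\sum_{u\in\mathcal V_{k-1},\ u\sim v}\frac{y_u}{D_u}\Big). \tag{4}$$

Obtain $G'$ by attaching $3D_r$ more leaves to $r$, which multiplies $D_r$ by four. The representation of $r$ is zero before step $l-1$, and those of its leaves are zero throughout. Hence all other nodes have the same representations in $G$ and $G'$. By (4), $y_r$ is also the same. If the graphs have $n$ and $n'$ nodes, then
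$$nf_w(G)-n'f_w(G')=\frac{y_rW_l}{2\sqrt{D_r}}. \tag{5}$$

**Coefficients as unit fractions.** Let $\pi_1,\dots,\pi_P$ be the first $P$ primes, with product $\Pi\ge2^P$. Write each nonzero coefficient as $\lambda=2^e\mu$ with $e\in\mathbb Z$ and $P\le\mu<2P$. Replace $\mu$ by $\mu'=\lfloor\mu\Pi\rfloor/\Pi$. This multiplies $\lambda$ by a factor in $[1-2^{-P},1]$. Denote the resulting gate values by $x'_g$.

Choose $0\le c_i<\pi_i$ with $c_i\Pi/\pi_i\equiv\mu'\Pi\pmod{\pi_i}$. Then $c_0=\mu'-\sum_ic_i/\pi_i$ is an integer, and $0\le c_0<2P$. Thus $\mu'$ is a sum of $\mathrm{poly}(P)$ fractions $1/q$ with $q\in\{1,\pi_1,\dots,\pi_P\}$.

**Removing powers of two.** Let $E=\max|e|=\mathcal O(S+\log P)$. Replace each gate $g$ on level $k$ by gates $(g,i)$ with $|i|\le(l-1-k)E$. On level 0, $(g,i)$ holds $2^ix_g$. Where $g$ read $g'$ with coefficient $2^e\mu'$, let $(g,i)$ read $(g',i+e)$ with coefficient $\mu'$. By induction, $(g,i)$ has value $2^ix'_g$.

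**Building the graph.** Let $r$ be the only copy of the top gate. Whenever a gate $a$ of the new circuit reads a gate $a'$, create one copy of $a'$ for each fraction $1/q$ in the coefficient, and tag it with $q$. Join each of these copies to every copy of $a$.

Let $T$ be the number of nodes so far, so that every $D_u\le T$. Attach leaves until each node with tag $q$ has $D_u=Tq$. Give each copy $u$ of a level-0 gate that gate's vector divided by $\sqrt{D_u}$ as its feature. By (4), for every copy $v$ of a gate on level $k$, the vector $y_v$ is $T^{-k}$ times the gate's value. So (5) yields the output of the perturbed circuit. The graph has $\mathrm{poly}(S,l,P)$ nodes.

**Precision.** Define $m_g=|x_g|_\infty$ on level 0 and $m_g=h2^b\sum_{g'}\lambda_{gg'}m_{g'}$ above it. Induction gives $|x'_g-x_g|_\infty\le k2^{-P}m_g$ on level $k$. Hence some $P=\mathcal O(S+\log\Lambda)$ makes the error in the output smaller than $1/(4Q)$.

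The function $f_w$ is $\Lambda$-Lipschitz with respect to the largest Euclidean row norm of $X$. So polynomially many bits in the features, the square roots and the two answers keep the remaining error below $1/(4Q)$. Rounding to the nearest multiples of $1/Q$ gives $yW_l$. ∎

### A.2 Freezing Results

**Proof of Lemma 3.2.** (a) Proceed layer by layer. At $y$, every unit has the same input and output in a completion of $\Phi_y$ as in $\Phi$. Indeed, the newly frozen units were frozen according to their signs, and the units left unfrozen in $\Phi_y$ have input zero.

(b) Suppose that $Qy$ is an integer vector, $\epsilon>0$, and $\epsilon\Lambda|u|_\infty<1/Q$. We claim that
$$\Phi(y+\epsilon u)=\Phi(y)+\epsilon\,\Phi_y(u). \tag{6}$$
By induction on the layer, the input of a unit of $\Phi$ at $y+\epsilon u$ is $a+\epsilon a'$, where $a$ is its input in $\Phi$ at $y$ and $a'$ is its input in $\Phi_y$ at $u$. The outputs satisfy the same relation. This is clear for a frozen unit. For an unfrozen unit with $a\ne0$, we have $|a|\ge1/Q>\epsilon|a'|$, so the sign does not change. If $a=0$, then $\sigma(\epsilon a')=\epsilon\sigma(a')$. This proves (6).

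Let $S$ be the total size. Let the integer $Y=2^{\mathcal O(S)}\Lambda$ bound the sup norms of $u$ and of the states in the list. Put
$$U=\Lambda(Y+1),\qquad \epsilon=(2^{S+1}\Lambda U)^{-1}.$$
Undo the operations from last to first. A composition replaces the current argument $u$ by $\phi_k(u)$. A freezing replaces it by $y+\epsilon u$, using (6).

The argument always has norm at most $U$, because its norm is at most $Y+1$ at the start and after each freezing, and at most $l$ compositions follow. So (6) always applies. The final argument is an $(l-1)$-state of polynomial size, and Lemma 3.1 evaluates its readout.

To recover the answer from (6), we also need the value $\Phi(y)$ for each freezing, where $\Phi$ is the tail just before it. Compute these values first, in the order of the list, by the same procedure. Each takes one call to Lemma 3.1. ∎

### A.3 One-Layer Results

Let $g(z)=\sum_{i\le h}t_i\sigma(\alpha_i\cdot z)$ on $\mathbb R^N$, and let $p_1,\dots,p_N\in\mathbb R^N_{\ge0}$ be given. Suppose that $Q\ge1$, the $t_i$, and the entries of all $Q\alpha_i$ and $Qp_j$ are integers of absolute value at most a known $M$. Call $z$ *regular* if $\alpha_i\cdot z\ne0$ for every nonzero $\alpha_i$.

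**Lemma A.1.** *There is a deterministic algorithm that evaluates $g$ only on $\mathbb Q_{\ge0}^N$ and runs in time $\mathrm{poly}(N,h,\log M)$. It finds regular points $z_0,z_1^\pm,\dots,z_J^\pm\in\mathbb Q_{\ge0}^N$ with $J\le h$, the gradients there, and signs $s_j$, such that every given point $p$ satisfies*
$$g(p)=\nabla g(z_0)\cdot p+\sum_js_j\sigma(v_j\cdot p),\qquad v_j=s_j\big(\nabla g(z_j^+)-\nabla g(z_j^-)\big).$$
*The $v_j$ are pairwise nonparallel multiples of the $\alpha_i$, and $v_j\cdot z_0<0$. The point $z_0$ depends only on $N,h,M$.*

**Proof.** Put $C=hM^2$, $Z=2NMC^2+2$ and $z_0=(1,Z,\dots,Z^{N-1})$. No nonzero integer vector with entries bounded by $Z-2$ is orthogonal to $z_0$. In particular, $z_0$ is regular.

Use $\sigma(a)=a+\sigma(-a)$ to make every ReLU argument negative at $z_0$. Merge parallel terms and discard those that cancel. This gives
$$g(z)=\nabla g(z_0)\cdot z+\sum_{v\in\mathcal K}s_v\sigma(v\cdot z).$$
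Here $|\mathcal K|\le h$, the vectors $v$ are pairwise nonparallel, $v\cdot z_0<0$, and $s_v=\pm1$. Each $s_vv$ is a sum of terms $\pm t_i\alpha_i$, over disjoint sets of indices.

For a given $p$, let $z(\tau)=(1-\tau)z_0+\tau p$. Distinct $v,v'\in\mathcal K$ cannot both be orthogonal to $z(\tau)$ for some $\tau\in(0,1)$. Otherwise $v\cdot p\ne0$, and
$$Q^3\big((v'\cdot p)v-(v\cdot p)v'\big)$$
is a nonzero integer vector bounded by $Z-2$. It is orthogonal to $p$ and to $z(\tau)$, hence to $z_0$, a contradiction.

The algorithm maintains the terms found so far. Subtracting them and the linear part from $g$ gives a residual $r$ that it can evaluate. It stops when $r$ vanishes at all given points. Otherwise it takes a given $p$ with $r(p)\ne0$ and finds a new term as follows.

Call $\tau\in[0,1]$ *special* if it is a fraction with denominator at most $R=2NCMZ^N$. If $Qa$ is an integer vector bounded by $C$, then $a\cdot z(\tau)$ either vanishes identically or vanishes in $[0,1]$ only at a special value. This applies to each $\alpha_i$, each $v$, and each linear piece of $r$. Distinct special values are at least $R^{-2}$ apart.

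Take the least $q$ with $2^q>2R^2$, and use the odd multiples of $2^{-q}$ in $(0,1)$ as a grid. No grid point is special, so each gives a regular point. The function $r(z(\tau))$ is zero at the first grid point, since every $v\cdot z_0<0$. It is nonzero at the last, since $r(p)\ne0$. Bisection finds consecutive grid points $\tau^-<\tau^+$ with
$$r(z(\tau^-))=0\ne r(z(\tau^+)).$$

Since $\tau^-$ is not special, $r(z(\tau))$ vanishes near $\tau^-$. So for some $v$ not yet found, $v\cdot z(\tau)$ changes from negative to positive in the interval. The interval contains at most one special value, so no other member of $\mathcal K$ changes sign there. Hence
$$\nabla g(z(\tau^+))-\nabla g(z(\tau^-))=s_vv,$$
and the condition $v\cdot z_0<0$ determines $s_v$. There are at most $h$ such rounds.

At $z_0$ and at the grid points, each nonzero $\alpha_i\cdot z$ has absolute value at least $2^{-q}M^{-2}$. So forward differences with step $2^{-q-1}M^{-3}$ give the gradients exactly. ∎

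### A.4 GCN Results

**Proof of Lemma 3.3.** Let $\Phi$ be the tail of the probe. Let $\alpha_i$ be the columns of $\bar H_{k-1}W_k$, and let $p_j$ be the rows of $\bar L$. For a completion $t$ of $\Phi$, define
$$g_t(z)=\phi_k(z\bar H_{k-1})\cdot t=\sum_it_i\sigma(\alpha_i\cdot z).$$
Then $g_t(p_j)=\bar H_k[j,:]\cdot t=a_j$. Every $g_t$ satisfies the assumptions of Lemma A.1 with $Q=2^{l\beta}$ and $M=\lceil B+1\rceil N^l\Lambda Q$.

Run the algorithm of Lemma A.1, starting with $\Psi=\Phi$. When it asks for the value at $z$, form the state $y=\phi_k(z\bar H_{k-1})$, answer $\Psi(y)$, and replace $\Psi$ by $\Psi_y$.

By Lemma 3.2(a), at every moment all answers so far agree with $g_t$ for every completion $t$ of the current $\Psi$. The run is therefore always an initial part of a valid run. It halts within the time bound of Lemma A.1, which also bounds the number and the bit lengths of its queries. This bound does not depend on the list of $\Phi$, which gives the size claim. Lemma 3.2(b) then gives the time bound.

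Let $\Psi$ now be the final tail. The output of the run is correct for $g_t$ for all completions $t$ of $\Psi$ at once. For each returned point $z$, consider the listed tail
$$(\Psi\circ\phi_k)_{z\bar H_{k-1}}.$$
Each of its completions has the form $W_k\Delta t$, where $t$ completes $\Psi$ and $\Delta$ is diagonal with entries in $\{0,1\}$. Since $z$ is regular, $\Delta_{ii}=\mathbf 1[\alpha_i\cdot z>0]$ whenever $\alpha_i\ne0$. Therefore
$$\bar H_{k-1}W_k\Delta t=\sum_i\Delta_{ii}t_i\alpha_i=\nabla g_t(z).$$
The right side is the returned gradient, whichever completion was chosen. So this tail is a $(k-1)$-probe with that gradient as its profile. Equation (2) and the properties of the $v_j$ are the conclusion of Lemma A.1. ∎

**Proof of Theorem 3.4.**

**Keeping few probes.** Start with the $K$ readout coordinates. Their profiles are the columns of $Y_{l-1}=\bar H_{l-1}W_l$, which Lemma 3.1 computes.

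Suppose that we have at most $h$ probes on level $k\ge1$, whose profiles are the columns of $Y_k$. Apply Lemma 3.3 to each. The new profiles lie in the column space of $\bar H_{k-1}$, which has dimension at most $h$.

Among them, choose a basis of their span in which each of them has coefficients of absolute value at most 2. To do so, start with any basis. Whenever a profile has a larger coefficient, exchange it for the corresponding basis vector. Each exchange multiplies the Gram determinant by more than 4. This determinant is a positive rational of polynomial bit length, so there are polynomially many exchanges.

Keep only these probes, and let their profiles be the columns of $Y_{k-1}$. If all profiles are zero, keep any one. In total we use Lemma 3.3 at most $hl$ times, and each list is extended at most $l$ times. The running time is thus polynomial in $N,h,l,b,\beta,\log B$.

**Assembling the network.** The vectors $v_j$ obtained from all the probes on level $k$ lie on at most $h$ rays, because they are multiples of at most $h$ columns and satisfy $v_j\cdot z_0<0$. Keep the longest vector $v$ on each ray. Every term $\sigma(\bar Lv_j)$ is then a multiple of one of the $\sigma(\bar Lv)$, with a factor in $(0,1]$.

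Write each linear term in (2) as $\sigma(\bar Lu_0)-\sigma(-\bar Lu_0)$. Expanding the vectors $v$ and $\pm u_0$ in the chosen basis gives known matrices $U_k,V_k$ with
$$Y_k=\sigma(\bar LY_{k-1}U_k)V_k.$$
The matrix $U_k$ has at most $3h$ columns and entries bounded by 4. The entries of $V_k$ are bounded by 1.

On level 0 we have $Y_0=\bar XV_0$, where the columns of $V_0$ are completions and so are bounded by $\Lambda$. The learner reads $V_0$ from the rows of $Y_0$ at the $h_0$ added nodes.

Set $W'_k=V_{k-1}U_k$ for $k<l$ and $W'_l=V_{l-1}$. Let $H'_k$ be the representations computed from $\bar L$ and $\bar X$ with these weights. Induction gives $Y_k=H'_kV_k$, so
$$H'_{l-1}W'_l=\bar H_{l-1}W_l. \tag{7}$$
Pad all hidden layers with zeros to width $3h$. The entries of $W'_1$ are bounded by $4h\Lambda$, and those of the other matrices by $4h$. These bounds depend on neither $\beta$ nor the sample.

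**Rounding.** Compare two runs of (1). Suppose that in both, the propagation matrix has norm at most 2, the feature rows have norm at most $2B$, and the $k$-th weight matrix has norm at most $\omega_k\ge1$. Suppose that corresponding matrices and feature rows differ by at most $\theta$ in these norms. Change one of the $2l$ factors at a time. Since $\sigma$ is 1-Lipschitz in the Frobenius norm, the outputs differ by at most
$$4lB\theta\,2^l\prod_k\omega_k.$$

For the target take $\omega_k=h2^b$. For the new network take $\omega_1=13h^2\Lambda$ and $\omega_k=13h^2$ otherwise. Since $\Lambda\ge(2h)^l$, both bounds are at most $\eta/2$ for $\theta=\eta/(B\Lambda^c)$, where $c$ is an absolute constant.

Choose $\beta=\lceil\log_2(N/\theta)\rceil$, so that $\bar L$ and the rows of $\bar X$ are within $\theta$ of the true ones. Obtain $\hat w$ by rounding the $W'_k$ to a dyadic grid with spacing between $\theta/(6h)$ and $\theta/(3h)$. The matrix $\bar L$ is block diagonal with one block per graph. So (7) and the two comparisons give $|f_{\hat w}-f_w|_\infty\le\eta$ on every sample graph.

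**Generalization.** The weights $\hat w$ lie in a class that is fixed before the sample is drawn. Its members have at most $9lh^2$ entries of $\mathcal O(\log(B\Lambda/\eta))$ bits each. Apply Occam's razor with the bad event $|f_{\hat w}-f_w|_\infty>\eta$. ∎

**Proof of Corollary 3.5.** The function $f=f_w[1]-f_w[2]$ is a scalar GCN satisfying A3 with $b+1$ in place of $b$. Put $F(G)=nf(G)$, and call the two given graphs $G_\pm$. Let $tG$ denote $G$ with its features multiplied by $t\ge0$. Then $F$ is additive over disjoint unions, and $F(tG)=tF(G)$.

Given $G$, choose $c$ of polynomial bit length with $c\eta>|F(G)|$. The label of $G\sqcup cG_+\sqcup tG_-$ changes at
$$t=\frac{F(G)+cF(G_+)}{|F(G_-)|}.$$
Bisection with and without $G$ gives $F(G)/|F(G_-)|$ to any polynomial number of bits. The proof of Lemma 3.1, without its final rounding, then approximates $o/|F(G_-)|$ for any circuit output $o$.

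Round the propagation matrix of $G_+$ finely enough that its mean output is at least $\eta/2$. Its nodes are now gates, and comparing their approximate outputs finds one with output $o_0\ge\eta/4$. Each ratio $o/o_0$ is a rational of polynomial bit length that we can approximate, so continued fractions recover it exactly. Thus Lemma 3.1 holds with all answers multiplied by the same positive number $1/o_0$.

This factor changes none of the states that the algorithm queries, and it multiplies every profile. It leaves $U_k,V_k$ unchanged for $k\ge1$, and so rescales only $W'_1$. Divide that matrix by its largest absolute entry, unless it is zero. Round it to a grid finer than before by a factor $4h\Lambda$, and round the other matrices as before.

The result $\hat f$ lies in a fixed class of the same logarithmic size, up to a constant factor. It is a positive multiple of a function within $\eta$ of $f$ on the sample. Output $(\hat f,0)$, and apply Occam's razor with the bad event $\{|f|>\gamma,\ f\hat f\le0\}$. ∎

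### A.5 Hardness Results

**Proof of Theorem 3.6.** A *channel* is a fixed linear combination of the neurons of a layer. The next layer can act on the $\tilde L$-weighted sums of the channels, and can pass them on through $a=\sigma(a)-\sigma(-a)$. Each formula below is applied to these weighted sums.

**The target.** From $(x,t)\in\mathbb R^\nu\times\mathbb R$, layer 1 computes
$$s=t,\qquad p_i=2\sigma(x_i-t/4)-2\sigma(x_i-3t/4),$$
$$e=\sum_i\big(|x_i|+|x_i-t|-|x_i-t/2|-t/2\big).$$
For $t>0$ we have $0\le p_i\le s$ and $e=\sum_i\operatorname{dist}(x_i,\{0,t\})$.

Layers $2,\dots,l-2$ pass on $s,p,e$. They also evaluate a layered NAND circuit for $F_\kappa$ on the input $p$, with $s$ in place of the constant 1 and
$$\mathrm{NAND}(u,v)=s-\sigma(u+v-s).$$
Call the circuit's output channel $o$. Layer $l-2$ also computes $\mu=\sum_i\min(p_i,s-p_i)$. Layer $l-1$ is the single neuron
$$\sigma\big(o-R(2e+\mu)\big),\qquad R=2^{2\nu l+1},$$
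and $W_l=1$.

The depth, width and bit length are polynomial in $\nu$. On a single node with feature $(z,1)$, where $z\in\{0,1\}^\nu$, the output is $F_\kappa(z)$. The channels $s,p,e,\mu$ do not depend on the key. We show that restricted queries can be answered using only an oracle for $F_\kappa$.

**Constant last feature.** For large $\nu$, a polynomial-time learner uses graphs with $n\le2^\nu$. Nonzero entries of $\tilde L$ lie in $[1/n,1]$. On layer $k$ we therefore have $n^{-k}\le s\le n^k$. All circuit wires lie in $[0,s]$, and $e,\mu\ge0$.

Call $v$ *pure* if there is a $z\in\{0,1\}^\nu$ such that $p=sz$ on layer 1 at every node within distance $l-3$ of $v$. By homogeneity, such a node has $p=sz$ and $o=sF_\kappa(z)$ on layer $l-2$.

If $v$ is not pure, one of two things happens on layer 1 within that distance. Either some node has $0<p_i<s$, and then $e\ge1/(4n)$ there. Or, for some $i$, one node has $p_i=0$ and another has $p_i=s$. Because of the self-loops, the corresponding entries of $\tilde L^{l-3}$ are at least $n^{-(l-3)}$. In both cases,
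$$2e+\mu\ge\tfrac12n^{-(l-2)}\quad\text{at }v\text{ on layer }l-2.$$

At $v$ and at each of its neighbors, the penalty in the last layer is then at least $Rn^{-l}/2\ge n^l$. The output there is zero, whatever values in $[0,s]$ the channel $o$ takes.

For every node $v$, approximate $p/s$ on layer $l-2$ and round it to a word $z_v$. Replacing $o$ by $sF_\kappa(z_v)$ changes nothing at pure nodes, and by the previous paragraph it has no effect elsewhere. So $n$ oracle calls answer the query, in time polynomial in its size and precision.

**Maximum degree one.** An isolated edge acts as two isolated nodes that carry the average of its two features. It therefore suffices to treat a single node with feature $(x,t)$. If $t>0$, homogeneity reduces this to the previous case. If $t\le0$, then $e\ge\nu|t|$ and $p_i\in[t,0]$, so $2e+\mu\ge\nu|t|$. Also $|o|\le4^l|t|\le R|t|$, so the output is zero.

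**Conclusion.** Multiplying every weight matrix by 4 makes the weights integers and scales the output by the known factor $4^l$. Given an oracle for a Boolean function, run the supposed learner within its time bound, simulating its queries as above. Then draw a fresh uniform $z$ and predict the oracle's value by rounding $4^{-l}\hat f(z,1)$.

If the oracle is $F_\kappa$, the prediction is correct with probability at least $0.81$. If it is a uniformly random function, the probability is at most $1/2+\mathrm{poly}(\nu)2^{-\nu}$. This contradicts pseudorandomness. ∎
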